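# Optimal Generalization Bounds for PINNs with Adaptive Training Point Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-Informed Neural Networks (PINNs) are often trained on points drawn adaptively from a score based on the current residual, such as the convergence degree of PINNACLE (Lau et al., 2024). The generalization bound that motivates this score assumes independent points. It also depends on the condition number of the Neural Tangent Kernel (NTK) matrix, and it does not tend to zero under non-uniform sampling. This work proves a generalization bound for *the adaptively selected points themselves, under an arbitrary training procedure*. The error is controlled by the training error and the kernel spectrum, with no condition number, sampling floor or logarithmic factor. If the NTK eigenvalues decay as $i^{-\beta}$, the complexity term after $N$ points is $O(N^{-\beta/2})$ times the parameter displacement. The bound holds in at least half of the rounds, with failure probability exponentially small in $N$. A second form needs no linearization, and applies to nonlinear PDEs and networks of any width. We show that the rate is optimal, and that no i.i.d. sampling distribution has the same guarantee.

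## 1 Introduction

A PINN approximates the solution of a PDE by penalizing residuals at finitely many training points (Raissi et al., 2019). These points are costly, so practical methods alternate between training the network and selecting new points. Residual-based adaptive distribution (RAD) samples in proportion to a power of the residual (Wu et al., 2023). PINNACLE-S multiplies the squared residual by the diagonal of the empirical NTK (eNTK), and selects all types of training points together (Lau et al., 2024).

The main theorem of Lau et al. supports their criterion with a generalization bound, but that bound has three limitations. It treats the training set as an i.i.d. sample, although each selected point depends on the network trained on the earlier ones. Its complexity coefficient grows with the condition number of the eNTK matrix and does not decay with the sample size. It also charges a constant for the region sampled less often than under the uniform distribution.

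Sharper results are known for kernel methods. Optimal $L^2$ rates are attained by points constructed from the kernel's eigenfunctions (Dolbeault et al., 2023; Chkifa et al., 2026). Rates are also known for greedy and randomly pivoted selection followed by minimum-norm interpolation (Haasdonk et al., 2026; Fang et al., 2026). In all these results the kernel in the bound is built into the sampler or the learner. They do not cover points sampled from the residuals of a network trained by some other procedure.

In this paper, we show that residual-based sampling attains the optimal spectral rate even when neither the sampler nor the learner uses the kernel. Our contributions are as follows:

- We identify a condition on selection rules, *residual awareness* (Sec. 3). It holds for RAD with squared residuals, and for PINNACLE-S when the eNTK diagonal varies by a bounded factor (Sec. 5.1).
- We prove that in *every* sequence of points, all but $O(d_{\mathrm{eff}})$ fall in a region where the earlier points already control the error. Here $d_{\mathrm{eff}}$ is the effective dimension of the kernel (Sec. 4.1).
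- We deduce a generalization bound that removes all three limitations above (Sec. 4.2), and a combined optimization and generalization guarantee for gradient descent (GD) (Sec. 5.2).
- We give a matching lower bound, and separate adaptive selection from every i.i.d. design (Sec. 6).

## 2 Background

**PINNs in the augmented space.** Let $u$ solve a PDE on $\mathcal X$ with differential operator $\mathcal N$ and initial/boundary operator $\mathcal B$, and let $\hat u_\theta$ be a network. Following Lau et al., a training point is a pair $z=(x,\mathrm r)$ in an augmented space $\mathcal Z$. The label $\mathrm r\in\{\mathrm s,\mathrm p,\mathrm b\}$ marks an experimental point, a PDE collocation point or a boundary collocation point. The corresponding residuals $R_\theta(z)$ are

$$\hat u_\theta(x)-u(x),\qquad \mathcal N[\hat u_\theta](x)-\mathcal N[u](x),\qquad \mathcal B[\hat u_\theta](x)-\mathcal B[u](x).$$

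Fix a probability measure $\mu$ on $\mathcal Z$. For a function $f$ and a finite multiset $S$, write

$$\|f\|^2=\int f^2\,d\mu,\qquad \|f\|_S^2=\sum_{z\in S}f(z)^2 .$$

Lau et al. take $\mu$ uniform on $[0,1]^d\times\{\mathrm s,\mathrm p\}$. In that case Cauchy–Schwarz gives

$$\mathbb E_x|\hat u_\theta(x)-u(x)|\le\sqrt2\,\|R_\theta\|, \tag{1}$$

so it suffices to bound $\|R_\theta\|$. For forward problems, $\mu$ can instead be placed on collocation points only. The residual is then computable, and an $L^2$ stability estimate for the PDE converts our bounds into bounds on the solution error.

**The convergence degree and the existing bound.** The eNTK is $\Theta_\theta(z,z')=\nabla_\theta R_\theta(z)^\top\nabla_\theta R_\theta(z')$, and $\Theta_0$ denotes its value at the initialization $\theta_0$. The convergence degree of a set $S$ is $\alpha(S)=R_\theta(S)^\top\Theta_\theta(S)R_\theta(S)$. For a single point it equals $\Theta_\theta(z,z)R_\theta(z)^2$.

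For an i.i.d. sample $S$ of size $N$ and a wide network trained to convergence, Theorems 1 and 2 of Lau et al. state that

$$\mathbb E_x|\hat u_{\theta_\infty}(x)-u(x)|\le \tfrac2N\|R_{\theta_\infty}(S)\|_1+c_2\,\alpha(S)^{-1/2}+c_3 . \tag{2}$$

The coefficient $c_2$ is at least a constant multiple of the condition number $\operatorname{cond}\Theta_0(S)$. The term $c_3$ is the sum of a linearization error, a term of order $N^{-1/2}$, and $2s$. Here $s$ bounds the measure of the set on which the sampling density is below the uniform one, so $s>0$ for every non-uniform density.

**Kernel spectrum.** Let $K$ be a kernel on $\mathcal Z$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ in $L^2(\mu)$. Its effective dimension at scale $\lambda>0$ is

$$d_{\mathrm{eff}}(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}.$$

## 3 Adaptive Point Selection Problem Setup

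Selection proceeds in rounds $n=1,2,\dots$. In round $n$ the learner holds a finite multiset $S_n$. It produces parameters $\theta_n$ by any procedure, with residual $R_n=R_{\theta_n}$. The selection rule then draws a finite batch $Z_n$ from a distribution $Q_n$, which may depend on the whole history. The next training set is the multiset union $S_{n+1}=S_n+Z_n$.

**Definition 1 (Residual awareness).** Let $\gamma\in(0,1]$. A selection rule is *$\gamma$-aware* if, in every round with $\|R_n\|>0$, every measurable $A\subseteq\mathcal Z$ satisfies

$$\|R_n\mathbf 1_A\|^2\ge\tfrac34\|R_n\|^2\quad\Longrightarrow\quad Q_n(Z_n\cap A\neq\emptyset)\ge\gamma .$$

The definition involves no kernel, and it imposes no lower bound on the sampling density where the residual is small. It is preserved when arbitrary points are added to a batch.

The problem is to bound $\|R_n\|$ in terms of the root mean square training error

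$$\hat\varepsilon_n=|S_n|^{-1/2}\,\|R_n\|_{S_n}.$$

## 4 NTK Spectrum and Generalization under Adaptive Selection

### 4.1 Controlled Regions and Selection Dynamics Intuition

Adaptively selected points need not control all functions in $\mathcal H$, since they may never visit a region where the residuals happen to be small. We therefore attach to each multiset $S$ a *controlled region* $W(S)\subseteq\mathcal Z$. Given parameters $\lambda,\tau>0$, it satisfies

$$9\,\|f\mathbf 1_{W(S)}\|^2\le\|f\|^2+\lambda\|f\|_{\mathcal H}^2+\tau^{-1}\|f\|_S^2\qquad\text{for all } f\in\mathcal H. \tag{3}$$

We also construct a nondecreasing potential $V(S)$ with values in $[0,\,9e(\tau+d_{\mathrm{eff}}(\lambda))]$. It rises by at least one whenever a point outside $W(S)$ is added. Both objects are deterministic and are used only in the analysis.

Each round then falls into one of two cases. If a quarter of the squared residual lies in $W(S_n)$, then (3) bounds the generalization error. Otherwise an aware rule selects a point outside $W(S_n)$ with probability at least $\gamma$, and the potential rises. The second case can therefore occur only $O((\tau+d_{\mathrm{eff}})/\gamma)$ times, whatever the learner does.

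### 4.2 Generalization Bound and Relation to the Convergence Degree

Write $R_0=R_{\theta_0}$. Let $\zeta_n$ be any bound on the linearization error, so that

$$|R_n(z)-R_0(z)-\nabla_\theta R_{\theta_0}(z)^\top(\theta_n-\theta_0)|\le\zeta_n\qquad\text{for all } z\in\mathcal Z.$$

**Theorem 1 (Generalization Bound, Informal Version of Theorem 3).** *Let $N$ points be selected one at a time by a $\gamma$-aware rule. Put $k=\gamma N/200$ and $c_\gamma=29/\sqrt\gamma$.*

*(a) Fix any kernel $K$ and any $\lambda$ with $d_{\mathrm{eff}}(\lambda)\le k$. With probability at least $1-e^{-k}$, at least half of the rounds $n\le N$ satisfy*

$$\|R_n\|\le c_\gamma\hat\varepsilon_n+2\sqrt\lambda\,\|R_n\|_{\mathcal H}. \tag{4}$$

*(b) For $K=\Theta_0$, the same holds with (4) replaced by*

$$\|R_n\|\le c_\gamma\hat\varepsilon_n+2\sqrt\lambda\,\|\theta_n-\theta_0\|_2+(c_\gamma+8)\zeta_n. \tag{5}$$

The proof is in Appendix C. Part (b) does not require the solution to lie in the RKHS of the eNTK. The following values of $\lambda$ are admissible (Appendix D).

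| Spectrum | Admissible $\lambda$ | Order of $\sqrt\lambda$ for fixed $\gamma$ |
|---|---|---|
| $\sum_i\lambda_i\le A$ | $A/k$ | $N^{-1/2}$ |
| $\lambda_i\le Ai^{-\beta}$ with $\beta>1$ | $A\big(\frac{\beta}{(\beta-1)k}\big)^{\beta}$ | $N^{-\beta/2}$ |
| $\lambda_i\le Ae^{-ci}$ | $A/(e^{ck}-1)$ | $e^{-c\gamma N/400}$ |

**Relation to the convergence degree.** Lau et al. derive (2) through the linearized model. For that model, Theorem 1 gives a bound of the same shape.

**Corollary 1.** *In the setting of Theorem 3(b), let $\mu$ be as in (1), let $R_\theta$ be affine in $\theta$, and run GD to convergence in each round. In each round where (5) holds, $\Theta_0(S_n)$ is nonsingular and $R_0(S_n)\ne0$, we have*

$$\mathbb E_x|\hat u_{\theta_n}(x)-u(x)|\le\sqrt{8\lambda\;R_0(S_n)^\top\Theta_0(S_n)^{-1}R_0(S_n)}\le\sqrt{8\lambda}\;\|R_0\|_{S_n}^2\sqrt{\frac{\operatorname{cond}\Theta_0(S_n)}{\alpha(S_n)}},$$

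*where $\alpha$ is evaluated at initialization.*

The last quantity multiplying $\sqrt{8\lambda}$ is the complexity measure in Lemma 5 of Lau et al., from which they obtain (2). In that lemma its coefficient is bounded below by a constant. Here the coefficient decays at the rate in the table, and the $N^{-1/2}$ and $2s$ terms are absent. The first inequality also avoids the condition number.

**Beyond the linearized regime.** The NTK approximation can fail for nonlinear PDEs even at infinite width (Bonfanti et al., 2024). Part (a) does not use it. For example, take $\mathcal H$ to be the Sobolev space $H^r$ with $r>d/2$ on each copy of the cube. Its eigenvalues satisfy $\lambda_i\asymp i^{-2r/d}$ (Edmunds & Triebel, 1996), so (4) becomes

$$\|R_n\|\le c_\gamma\hat\varepsilon_n+C_{r,d}\,(\gamma N)^{-r/d}\,\|R_n\|_{H^r}.$$

This holds for any width, depth, optimizer and PDE nonlinearity. The sampler does not need to know $r$.

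## 5 Guarantees for Point Selection Methods

### 5.1 Sampling from the Convergence Degree

Consider a score $\hat\alpha_n(z)=w_n(z)\tilde R_n(z)^2$, where $w_n$ is a positive weight and $\tilde R_n$ approximates $R_n$. RAD with squared residuals has $w_n=1$. PINNACLE-S takes $w_n$ to be the diagonal of the current eNTK or of its Nyström approximation. At experimental points it computes $\tilde R_n$ from pseudo-outputs.

**Proposition 1 (Awareness of Score Sampling).** *Suppose that $0<\sup w_n\le\kappa\inf w_n$ in every round, and that one point is drawn with $\mu$-density proportional to $\hat\alpha_n$.*

1. *If $\tilde R_n=R_n$, the rule is $3/(4\kappa)$-aware.*
2. *If $\|\tilde R_n-R_n\|\le\frac12\|R_n\|$, the rule is $1/(17\kappa)$-aware.*
3. *Both claims hold with $\gamma$ halved if the point is instead drawn, in proportion to its score, from a fresh pool of $P\ge\sup\hat\alpha_n/\int\hat\alpha_n\,d\mu$ independent samples of $\mu$.*

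The eNTK may evolve arbitrarily between rounds. Only the ratio of its diagonal entries matters, and this ratio does not deteriorate when training points come close together.

### 5.2 Training with Gradient Descent

Theorem 1 bounds the error in terms of the trained network. Under a local assumption, its right-hand side can be bounded in advance.

**Corollary 2.** *In the setting of Theorem 3(b), suppose that some $\theta^*$ satisfies $\|\theta^*-\theta_0\|_2\le B$ and $\sup_z|R_{\theta^*}(z)|\le\omega$. Suppose also that on the closed ball of radius $B$ about $\theta^*$, the map $\theta\mapsto R_\theta(z)$ is $C^2$ for all $z$, with*

$$\|\nabla_\theta R_\theta(z)\|_2\le\rho,\qquad\|\nabla^2_\theta R_\theta(z)\|_{\mathrm{op}}\le h .$$

*Fix a positive tolerance $\varepsilon\ge4\omega+2hB^2$. In each round, continue GD on $\|R_\theta\|_{S_n}^2/(2|S_n|)$ with step size $\rho^{-2}$ until the training error is at most $\varepsilon$.*

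*Then at most $2\rho^2B^2/\varepsilon^2$ steps are taken over all rounds together. With probability at least $1-e^{-k}$, at least half of the rounds $n\le N$ satisfy*

$$\|R_n\|\le66\,\gamma^{-1/2}\varepsilon+4B\sqrt\lambda .$$

No lower bound on the eigenvalues of the eNTK matrix is needed. Proposition 1 and both corollaries are proven in Appendix D.

## 6 Lower Bounds and Discussion

### 6.1 Optimality and the Need for Adaptivity

The lower bounds use models that are affine in $\theta$ and satisfy $R_{\theta^*}=0$. Corollary 2 applies to them with $h=\omega=0$ and any $\varepsilon>0$.

**Proposition 2 (Lower Bounds).** *Let training be by GD from $\theta_0=0$.*

1. *For every positive, nonincreasing, summable sequence $(\lambda_i)$ and all $N$ and $B$, there is a model with these eNTK eigenvalues and $\|\theta^*\|_2=B$ for which every choice of $N$ points leaves*
$$\|R\|\ge\|R\|_{L^1(\mu)}\ge B\sqrt{\lambda_{2N}/8}.$$
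2. *There is an eNTK with $\Theta_0(z,z)=1$ and $\lambda_i=2^{-i}$ that has the following property. For every $N$ there is a target with $\|\theta^*\|_2=1$ for which $N$ uniform i.i.d. points leave $\|R\|_{L^1(\mu)}\ge1/(4N)$ with probability at least $1/2$.*
3. *For every integer $q\ge4$, there is a model of rank $q$ with $\Theta_0(z,z)=1$ and $\|\theta^*\|_2=1$ that has the following property. For every distribution $\mathcal D$, any $N\le\frac18q\log q$ i.i.d. points from $\mathcal D$ leave $\|R\|\ge1/q$ with probability at least $1-2/\sqrt q$.*

The proof is in Appendix E. When $\lambda_i\asymp i^{-\beta}$, Part 1 shows that the rate $BN^{-\beta/2}$ is optimal over models with that spectrum. This holds even for the $L^1$ error used in (2), and even for a rule that knows the target.

In Part 2, sampling from the convergence degree gives exponentially small error by Corollary 2, while uniform sampling gives error at least of order $1/N$.

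In Part 3 we have $d_{\mathrm{eff}}(\lambda)\le q$ for every $\lambda$, so (5) gives arbitrarily small error from $O(q)$ points. Hence no i.i.d. design satisfies Theorem 1, whatever absolute constants are used. The sampling hypothesis of (2) has to change for the stronger conclusion to hold.

### 6.2 Limitations

The guarantee covers at least half of the rounds, and hence bounds the error of the best checkpoint. It does not single out the last iterate. The training error is measured on all points selected so far, including any that the optimizer has discarded. Batches are allowed (Theorem 2), but the guarantee then counts rounds rather than points.

If $\mu$ gives mass to experimental points, awareness needs information about the residual there, as in Proposition 1(2). We do not prove awareness for the K-Means++ variant of PINNACLE. Finally, outside the assumptions of Corollary 2, we do not prove that training keeps the norms in (4) and (5) bounded.

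## 7 Conclusion

Sampling from the squared residual or the convergence degree gives an optimal spectral generalization bound, although the points are dependent and the training procedure is arbitrary. The argument uses only the sequence of residuals, so it also applies to other problems with a composite squared loss. Natural next questions are last-iterate guarantees for specific optimizers, and batch rules that reduce the number of rounds.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal Z$, $\mu$ | Augmented space and test distribution |
| $S_n$, $Z_n$ | Training multiset and selected batch in round $n$ |
| $R_n$, $\hat\varepsilon_n$, $\zeta_n$ | Residual, training error and linearization error |
| $\gamma$ | Awareness constant |
| $K$, $\mathcal H$, $\lambda_i$, $d_{\mathrm{eff}}$ | Kernel, RKHS, eigenvalues and effective dimension |
| $V(S)$, $W(S)$ | Potential and controlled region |
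| $v\otimes v$ | The operator $f\mapsto\langle v,f\rangle v$ |

## Appendix B: Related Works

The bound of Lau et al. (2024) extends a Rademacher complexity argument of Shu et al. (2022). The quadratic form in Corollary 1 goes back to Arora et al. (2019). Nießen & Müller (2025) combine optimization and generalization bounds for shallow PINNs on the Poisson equation, without residual-driven selection. For adaptive sampling, Tang et al. (2023) bound the error at each stage under a boundedness assumption on the importance-weighted residual. They note the difficulty of quantifying the decay across stages.

For kernel collocation of linear PDEs, Wenzel et al. (2025) and Haasdonk et al. (2026) prove best-iterate rates for greedy selection with Sobolev kernels. Their bounds are in the stronger uniform norm, but they use the fact that the learner is an orthogonal projection in the RKHS. Bacchetta et al. (2026) prove convergence of residual-greedy kernel collocation for nonlinear PDEs. Leroux et al. (2026) select value and differential observations by kernel uncertainty. Fang et al. (2026) obtain the $L^2$ rate $(\log N/N)^{\beta/2}$ for randomly pivoted Cholesky nodes.

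That specially constructed points achieve $N^{-\beta/2}$ is due to Dolbeault et al. (2023), with a constructive treatment by Chkifa et al. (2026). Our contribution is that residual sampling achieves this rate for an arbitrary learner and without access to the kernel.

Our potential draws on three earlier ideas. The first is the barrier method of Batson et al. (2012), used for least squares by Chkifa & Dolbeault (2024). The second is the log-determinant potential from linear bandits (Abbasi-Yadkori et al., 2011). The third is the separate budget for each location in the coverability argument of Xie et al. (2023). The step that is new, to our knowledge, is to optimize a determinant barrier over a bounded weight function, which yields a controlled region for every sequence of points. Residual sampling can also be viewed as a squared-loss analogue of learning from random counterexamples (Angluin & Dohrn, 2017).

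## Appendix C: Proof of the Generalization Bounds

We first state the assumptions, then construct the potential, and finally prove the formal version of Theorem 1.

**Assumption 1 (Kernel).** $K$ is a measurable positive semi-definite kernel with separable RKHS $\mathcal H$ and $\int K(z,z)\,d\mu<\infty$. It is fixed before selection begins.

**Assumption 2 (Selection Process).** There is a filtration $(\mathcal F_n)$ such that $S_n$ is $\mathcal F_n$-measurable. The residual $R_n\in L^2(\mu)$ is jointly measurable with respect to $\mathcal F_n$ and $z$. Given $\mathcal F_n$, the batch $Z_n$ is drawn from a probability kernel $Q_n$ that satisfies Definition 1.

If the initialization is random, we condition on it throughout.

Fix $\lambda,\tau>0$ and let $\phi(z)=K(z,\cdot)\in\mathcal H$. Inner products below are in $\mathcal H$. For a bounded measurable function $a$, define the trace-class operator

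$$C_a=\int a(z)\,\phi(z)\otimes\phi(z)\,d\mu(z),\qquad\text{so that}\qquad\langle f,C_af\rangle=\int af^2\,d\mu .$$

The nonzero eigenvalues of $C_1$ are the nonzero $\lambda_i$. For a finite multiset $S$, put

$$G_S=\lambda I+C_1+\tau^{-1}\sum_{z\in S}\phi(z)\otimes\phi(z),\qquad\ell_S(z)=\langle\phi(z),G_S^{-1}\phi(z)\rangle,\qquad\nu=\tau+\ell_\emptyset .$$

We have $G_S\succeq G_\emptyset$ and $\int\ell_\emptyset\,d\mu=\operatorname{tr}\big(C_1(C_1+\lambda I)^{-1}\big)$. Therefore

$$\tau+\ell_S\le\nu,\qquad m:=\int\nu\,d\mu=\tau+d_{\mathrm{eff}}(\lambda). \tag{6}$$

Let $\mathcal A$ be the set of measurable functions $a:\mathcal Z\to[0,9]$, and let $T_S(a)=G_S^{-1/2}C_aG_S^{-1/2}$. Define

$$J_S(a)=\begin{cases}\log\det(I-T_S(a))+e\displaystyle\int a\nu\,d\mu,&\|T_S(a)\|_{\mathrm{op}}<1,\\[4pt]-\infty,&\text{otherwise.}\end{cases}$$

The potential and the controlled region are

$$V(S)=\sup_{a\in\mathcal A}J_S(a),\qquad W(S)=\{z: V(S+z)<V(S)+1\}.$$

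Here $\det$ is the Fredholm determinant on operators of the form $I$ plus a trace-class operator. It is multiplicative, invariant under similarity and continuous in trace norm. At an invertible $X$, its logarithmic derivative in a trace-class direction $Y$ is $\operatorname{tr}(X^{-1}Y)$ (Simon, 2005). For the eNTK of a finite network it is an ordinary determinant.

**Lemma 1.** *For every $S$, the supremum defining $V(S)$ is attained, and $0\le V(S)\le9em$. Moreover, $V(S)$ is a measurable function of the points of $S$.*

*Proof.* The bounds follow from $J_S(0)=0$, the inequality $\log\det(I-T_S(a))\le0$, and (6).

For attainment, write

$$J_S(a)=e\int a\nu\,d\mu-\sum_{j\ge1}\frac{\operatorname{tr}T_S(a)^j}{j}.$$

This formula also covers the value $-\infty$, because a positive compact operator of norm at least $1$ has an eigenvalue at least $1$. The set $\mathcal A$ is closed, bounded and convex in $L^2(\nu\,d\mu)$, hence weakly compact. The map $T_S$ is linear, and by (6),

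$$\|T_S(a)-T_S(a')\|_{\mathrm{tr}}\le\int|a-a'|\,\ell_S\,d\mu\le\sqrt m\,\|a-a'\|_{L^2(\nu d\mu)} .$$

Each function $\operatorname{tr}T_S(a)^j$ is the $j$th power of a Schatten norm of $T_S(a)$, so it is convex and continuous on $\mathcal A$. Thus $J_S$ is a decreasing limit of continuous concave functions. It is therefore weakly upper semicontinuous and attains its maximum.

For measurability, fix $a$ and $|S|$, and regard $J_S(a)$ as a function of $(\phi(z))_{z\in S}\in\mathcal H^{|S|}$. It is continuous on the open set where $\|T_S(a)\|_{\mathrm{op}}<1$ and equals $-\infty$ elsewhere. It is therefore lower semicontinuous, and so is its supremum over $a$. Since $\mathcal H$ is separable, $\phi$ is Borel measurable, and the claim follows. ∎

The next lemma is the main step. It involves no randomness.

**Lemma 2.** *For all $S$ and $z$, we have $V(S+z)\ge V(S)$. Moreover, the region $W(S)$ satisfies (3).*

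*Proof.* Let $a$ maximize $J_S$. Since $J_S(a)\ge0$, we have $\|T_S(a)\|_{\mathrm{op}}<1$. Hence

$$M=G_S-C_a=G_S^{1/2}(I-T_S(a))G_S^{1/2}$$

is positive and has a bounded inverse. Put

$$\ell(z)=\langle\phi(z),M^{-1}\phi(z)\rangle,\qquad U=\{z:\ell(z)<e\,\nu(z)\}.$$

Since $M\preceq G_S$, we have $\ell\ge\ell_S$.

*The maximizer equals $9$ on $U$.* Let $b=(9-a)\mathbf 1_U$. Then $a+tb\in\mathcal A$ for $t\in[0,1]$, and $J_S(a+tb)$ is finite for small $t$. By maximality,

$$0\ge\frac{d}{dt}J_S(a+tb)\Big|_{t=0^+}=-\operatorname{tr}(M^{-1}C_b)+e\int b\nu\,d\mu=\int_U(9-a)(e\nu-\ell)\,d\mu .$$

The last integrand is nonnegative, and $e\nu-\ell>0$ on $U$. So $a=9$ almost everywhere on $U$. As $M\succeq0$, every $f\in\mathcal H$ satisfies

$$9\|f\mathbf 1_U\|^2\le\langle f,C_af\rangle\le\langle f,G_Sf\rangle=\|f\|^2+\lambda\|f\|_{\mathcal H}^2+\tau^{-1}\|f\|_S^2 . \tag{7}$$

*Points outside $U$ raise the potential.* Fix any $z$ and let $D=\tau^{-1}\phi(z)\otimes\phi(z)$, so that $G_{S+z}=G_S+D$. The formula

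$$\|T_S(a)\|_{\mathrm{op}}=\sup_{f\neq0}\frac{\langle f,C_af\rangle}{\langle f,G_Sf\rangle}$$

shows that $\|T_{S+z}(a)\|_{\mathrm{op}}\le\|T_S(a)\|_{\mathrm{op}}<1$.

By similarity, $\det(I-T_S(a))=\det(G_S^{-1}M)$. Likewise, $\det(I-T_{S+z}(a))$ is the determinant of

$$(G_S+D)^{-1}(M+D)=(I+G_S^{-1}D)^{-1}\,(G_S^{-1}M)\,(I+M^{-1}D).$$

Since $D$ has rank at most one, $\det(I+G_S^{-1}D)=1+\ell_S(z)/\tau$ and $\det(I+M^{-1}D)=1+\ell(z)/\tau$. Consequently,

$$V(S+z)-V(S)\ge J_{S+z}(a)-J_S(a)=\log\frac{\tau+\ell(z)}{\tau+\ell_S(z)}\ge0 .$$

If $z\notin U$, the numerator is at least $e\nu(z)$, and the denominator is at most $\nu(z)$ by (6). The increment is then at least $1$. Thus $W(S)\subseteq U$, and (7) implies (3). ∎

We now turn (3) into an error bound for a residual that need not belong to $\mathcal H$.

**Lemma 3.** *Let $R\in L^2(\mu)$ satisfy $\|R\mathbf 1_{W(S)}\|\ge\frac12\|R\|$. Then*

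$$\|R\|\le2\tau^{-1/2}\|f\|_S+2\sqrt\lambda\,\|f\|_{\mathcal H}+8\|R-f\|\qquad\text{for all } f\in\mathcal H. \tag{8}$$

*Proof.* By the triangle inequality and (3),

$$\tfrac32\|R\|\le3\|f\mathbf 1_{W(S)}\|+3\|R-f\|\le\|f\|+\sqrt\lambda\,\|f\|_{\mathcal H}+\tau^{-1/2}\|f\|_S+3\|R-f\| .$$

Substitute $\|f\|\le\|R\|+\|R-f\|$ and rearrange. ∎

It remains to count the rounds in which the hypothesis of Lemma 3 fails.

**Theorem 2 (Sampling Inequality for Adaptive Points).** *Let Assumptions 1 and 2 hold, and fix $\lambda,\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, inequality (8) holds with $(R,S)=(R_n,S_n)$ in all but at most*

$$\frac{40\,(\tau+d_{\mathrm{eff}}(\lambda))+2\log(1/\delta)}{\gamma}$$

*rounds. The total number of rounds may be infinite.*

*Proof.* Define the indicators

$$Y_n=\mathbf 1\big\{\|R_n\mathbf 1_{W(S_n)}\|<\tfrac12\|R_n\|\big\},\qquad X_n=Y_n\,\mathbf 1\{Z_n\not\subseteq W(S_n)\}.$$

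By Lemma 1 and Fubini's theorem, $Y_n$ is $\mathcal F_n$-measurable and $X_n$ is $\mathcal F_{n+1}$-measurable. By Lemma 3, it suffices to bound $\sum_nY_n$.

The sequence $V(S_n)$ is nondecreasing by Lemma 2. If $X_n=1$, choose $z\in Z_n\setminus W(S_n)$. Then $V(S_{n+1})\ge V(S_n+z)\ge V(S_n)+1$. Lemma 1 therefore gives, on every sample path,

$$\sum_nX_n\le9em . \tag{9}$$

If $Y_n=1$, then $\|R_n\|>0$ and the complement of $W(S_n)$ carries at least three quarters of $\|R_n\|^2$. Awareness gives $\mathbb E[X_n\mid\mathcal F_n]\ge\gamma Y_n$. With $c=1-e^{-1}$, it follows that

$$\mathbb E[e^{-X_n}\mid\mathcal F_n]=1-c\,\mathbb E[X_n\mid\mathcal F_n]\le e^{-c\gamma Y_n}.$$

Iterating, $\mathbb E\exp\big(\sum_{n\le t}(c\gamma Y_n-X_n)\big)\le1$ for every $t$. By (9) and monotone convergence,

$$\mathbb E\exp\Big(c\gamma\sum_nY_n\Big)\le\exp(9em).$$

Markov's inequality now gives $\sum_nY_n\le(9em+\log(1/\delta))/(c\gamma)$ with probability at least $1-\delta$. Finally, $9e/c<40$ and $1/c<2$. ∎

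We can now state and prove Theorem 1 formally.

**Theorem 3 (Generalization Bound for PINNs).** *Let Assumption 2 hold, with one initial point and one new point per round, so that $|S_n|=n$. Suppose that $k=\gamma N/200\ge3$, and put $c_\gamma=29/\sqrt\gamma$.*

*(a) Let $K$ satisfy Assumption 1, and let $\lambda>0$ satisfy $d_{\mathrm{eff}}(\lambda)\le k$. With probability at least $1-e^{-k}$, inequality (4) holds for at least $N/2$ of the indices $n\in\{1,\dots,N\}$. Here $\|R_n\|_{\mathcal H}=\infty$ if $R_n\notin\mathcal H$.*

*(b) Let $R_0\in L^2(\mu)$, let $\Theta_0$ satisfy Assumption 1, and let $\lambda>0$ satisfy $d_{\mathrm{eff}}(\lambda)\le k$ for $\Theta_0$. Then the same conclusion holds for inequality (5).*

*Proof.* Consider any kernel with $d_{\mathrm{eff}}(\lambda)\le k+1$, and apply Theorem 2 with $\tau=k$ and $\delta=e^{-k}$. The number of exceptional rounds is at most

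$$\frac{82k+40}{\gamma}\le\frac{100k}{\gamma}=\frac N2 .$$

For $n\le N$ we have $2\sqrt{n/k}\le2\sqrt{200/\gamma}\le c_\gamma$. So every non-exceptional round $n\le N$ satisfies

$$\|R_n\|\le c_\gamma n^{-1/2}\|f\|_{S_n}+2\sqrt\lambda\,\|f\|_{\mathcal H}+8\|R_n-f\|\qquad\text{for all } f\in\mathcal H. \tag{10}$$

Taking $f=R_n$ proves (a).

For (b), fix $\sigma>0$ and use the kernel

$$K_\sigma(z,z')=\Theta_0(z,z')+\sigma^{-2}R_0(z)R_0(z').$$

Its integral operator exceeds that of $\Theta_0$ by an operator of rank at most one. By the min–max principle, its $(i+1)$th eigenvalue is at most the $i$th eigenvalue of $\Theta_0$. Its effective dimension at $\lambda$ is therefore at most $k+1$, for every $\sigma$.

The kernel $K_\sigma$ has the feature map $z\mapsto(\nabla_\theta R_{\theta_0}(z),\,R_0(z)/\sigma)$. In these features, the linearized residual

$$f_n=R_0+\nabla_\theta R_{\theta_0}^\top(\theta_n-\theta_0)$$

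has coefficient vector $(\theta_n-\theta_0,\sigma)$. Its RKHS norm is thus at most $\|\theta_n-\theta_0\|_2+\sigma$. We also have $\|R_n-f_n\|\le\zeta_n$ and $n^{-1/2}\|f_n\|_{S_n}\le\hat\varepsilon_n+\zeta_n$.

Substituting $f_n$ into (10) gives (5) with an extra term $2\sigma\sqrt\lambda$. Let $\Omega_\sigma$ be the event that this weaker inequality holds for at least $N/2$ indices $n\le N$. These events have probability at least $1-e^{-k}$ and decrease as $\sigma\downarrow0$. Hence $\bigcap_j\Omega_{1/j}$ also has probability at least $1-e^{-k}$. There are only finitely many indices, so on this intersection (5) itself holds for at least $N/2$ of them. ∎

## Appendix D: Proofs of the Rates, Proposition 1 and the Corollaries

**Admissible values of $\lambda$.** The first row of the table follows from $d_{\mathrm{eff}}(\lambda)\le\sum_i\lambda_i/\lambda$. For the other two rows, comparison with an integral gives, respectively,

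$$d_{\mathrm{eff}}(\lambda)\le\int_0^\infty\min\Big\{1,\frac{A}{\lambda x^\beta}\Big\}\,dx=\frac{\beta}{\beta-1}\Big(\frac A\lambda\Big)^{1/\beta},$$

$$d_{\mathrm{eff}}(\lambda)\le\int_0^\infty\frac{dx}{1+\lambda e^{cx}/A}=\frac1c\log\Big(1+\frac A\lambda\Big).$$

Each right-hand side equals $k$ at the stated value of $\lambda$.

**Proof of Proposition 1.** Let $A$ satisfy $\|R_n\mathbf 1_A\|^2\ge\frac34\|R_n\|^2>0$. The selected point lies in $A$ with probability

$$\frac{\int_A\hat\alpha_n\,d\mu}{\int\hat\alpha_n\,d\mu}\ge\frac{\|\tilde R_n\mathbf 1_A\|^2}{\kappa\,\|\tilde R_n\|^2}.$$

This proves Part 1.

In Part 2, the triangle inequality gives $\|\tilde R_n\mathbf 1_A\|\ge\frac{\sqrt3-1}{2}\|R_n\|$ and $\|\tilde R_n\|\le\frac32\|R_n\|$. The claim follows from $(\sqrt3-1)^2/9>1/17$.

For Part 3, normalize so that $\int\hat\alpha_n\,d\mu=1$, which gives $\hat\alpha_n\le P$. Let $\Sigma$ be the total score of $P-1$ independent samples of $\mu$, so that $\mathbb E\Sigma=P-1$. By symmetry and Jensen's inequality, the probability of selecting a point of $A$ is at least

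$$P\int_{A\cap\{\hat\alpha_n>0\}}\mathbb E\Big[\frac{\hat\alpha_n(z)}{\hat\alpha_n(z)+\Sigma}\Big]d\mu(z)\ge\int_{A\cap\{\hat\alpha_n>0\}}\frac{P\,\hat\alpha_n}{\hat\alpha_n+P-1}\,d\mu\ge\frac12\int_A\hat\alpha_n\,d\mu .\qquad∎$$

**Proof of Corollary 1.** Put $y=R_0(S_n)$ and $H=\Theta_0(S_n)$. The training sets are nested, so GD keeps $\theta-\theta_0$ in the span of the gradients at $S_n$. This is true whether each round restarts from $\theta_0$ or continues from the previous round.

Since $H$ is nonsingular, the limit of GD is the minimum-norm interpolant. Thus $\hat\varepsilon_n=0$, we may take $\zeta_n=0$, and $\|\theta_n-\theta_0\|_2^2=y^\top H^{-1}y$. The first inequality follows from (1) and (5). The second follows, as in Lau et al., from

$$(y^\top H^{-1}y)(y^\top Hy)\le\|y\|_2^4\operatorname{cond}H .\qquad∎$$

**Proof of Corollary 2.** We use the standard comparison with a reference parameter (see, e.g., Cao & Gu, 2019). Put $\xi=\omega+hB^2/2$, so that $\xi\le\varepsilon/4$.

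Suppose that $\|\theta-\theta^*\|_2\le B$. Let $E$ be the training error at $\theta$, and let $g$ be the gradient of the loss there. Taylor's theorem gives

$$|\nabla_\theta R_\theta(z)^\top(\theta-\theta^*)-R_\theta(z)|\le\xi .$$

Hence $g^\top(\theta-\theta^*)\ge E^2-\xi E$. We also have $\|g\|_2\le\rho E$. A step is taken only when $E>\varepsilon\ge4\xi$, and in that case

$$\|\theta-\rho^{-2}g-\theta^*\|_2^2\le\|\theta-\theta^*\|_2^2-\frac{E^2-2\xi E}{\rho^2}\le\|\theta-\theta^*\|_2^2-\frac{\varepsilon^2}{2\rho^2}.$$

This estimate holds for every training set. By induction, all iterates in all rounds stay in the ball, and at most $2\rho^2B^2/\varepsilon^2$ steps are taken.

At the end of each round we therefore have $\hat\varepsilon_n\le\varepsilon$ and $\|\theta_n-\theta_0\|_2\le2B$. The segment from $\theta_0$ to $\theta_n$ lies in the ball, so Taylor's theorem allows $\zeta_n=2hB^2\le\varepsilon$. Substitute these bounds into (5) and use $2c_\gamma+8\le66/\sqrt\gamma$. ∎

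## Appendix E: Proof of Proposition 2

Let $\mu$ be uniform on $[0,1]$, and partition this interval into cells $A_i$ of measure $p_i>0$. Consider the model

$$R_\theta=\sum_i(\theta^{(i)}-\theta^{*(i)})\sqrt{\lambda_i/p_i}\;\mathbf 1_{A_i},\qquad\theta\in\ell^2 .$$

Its eNTK has eigenvalues $\lambda_i$, and its diagonal equals $\lambda_i/p_i$ on $A_i$. The proofs above apply unchanged to parameters in $\ell^2$. If a cell contains no training point, GD leaves the corresponding coordinate at $0$.

*Part 1.* For $i\le2N$, take $p_i=1/(4N)$ and $\theta^{*(i)}=B/\sqrt{2N}$. For $i>2N$, take $\theta^{*(i)}=0$, and choose $p_i$ proportional to $\lambda_i$ with total mass $1/2$. The eNTK diagonal is then bounded.

At least $N$ of the first $2N$ cells contain no training point. Each of them contributes

$$\theta^{*(i)}\sqrt{\lambda_ip_i}\ge\frac{B\sqrt{\lambda_{2N}}}{\sqrt8\,N}$$

to the $L^1$ error. Summing over these cells proves the claim.

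*Part 2.* Take $p_i=\lambda_i=2^{-i}$. Choose $j$ with $1/(4N)<2^{-j}\le1/(2N)$, and let $\theta^*$ be the $j$th unit vector. By a union bound, $A_j$ receives no point with probability at least $1/2$. The $L^1$ error is then $2^{-j}>1/(4N)$.

*Part 3.* Use $q$ cells with $p_i=\lambda_i=1/q$ and $\theta^{*(i)}=q^{-1/2}$. A single empty cell forces $\|R\|\ge1/q$.

At least $q/2$ cells have $\mathcal D$-measure at most $2/q$. Let $L$ be the number of these cells that receive no point. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$,

$$\mathbb EL\ge\frac q2\Big(1-\frac2q\Big)^N\ge\frac q2\,e^{-4N/q}\ge\frac{\sqrt q}2 .$$

For two cells of $\mathcal D$-measure $x$ and $y$, the events of being empty have nonpositive covariance, because $(1-x-y)^N\le(1-x)^N(1-y)^N$. Hence $\operatorname{Var}L\le\mathbb EL$. Chebyshev's inequality gives $\mathbb P(L=0)\le1/\mathbb EL\le2/\sqrt q$. ∎
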